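# Data-Rate Theorems for Distributed Average Tracking of Signals with Linear Dynamics: Broadcasting on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ agents measures a signal generated by the same stabilizable, non-Hurwitz linear system $(A,B)$ with an unknown bounded input. It broadcasts finitely many bits per unit time to its out-neighbors in a fixed, strongly connected digraph. The agents have a common clock and distinct labels, and they know the graph and the signal bounds. This paper determines exactly which rates allow all agents to track the average signal. For constant rates $R$, bounded error is possible if and only if $\mathcal C(R)>\chi(A)$, where $\chi(A)$ is the topological entropy of $A$ and $\mathcal C$ is the value of an explicit linear program. On a $d$-regular, $d$-connected digraph, the critical common rate is $(1+1/d)(1-1/N)\chi(A)$. When the numbers of bits available in each time slot are random, bounded and i.i.d. in time, a necessary and sufficient condition for bounded mean-square error is also obtained. Examples illustrate both conditions.

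## 1 Introduction

In distributed average tracking, every agent measures one time-varying signal and must estimate the average of all of them. The problem arises in sensor fusion and formation control, and is surveyed in [3]. Signals with bounded derivatives were treated in [2], and high-order exact protocols are analyzed in [4]. Zhao, Liu, Li and Duan [1] gave continuous edge-based algorithms for signals generated by a general linear system with unknown bounded inputs. Their algorithms use exact real-valued information and the symmetry of an undirected graph.

When the system is unstable, the signals keep producing information, and tracking must fail if the agents communicate too slowly. For a single channel, the data-rate theorem says that the critical rate is the topological entropy of the system [5], [6]. Random rates were studied in [7], with an exact condition for scalar systems, and several networked versions appear in [8]. For consensus, rate conditions are known for integrators [9], for linear agents under a prescribed class of protocols [10], and for oscillators [11]. These results do not give the least rate at which an arbitrary algorithm can track an average.

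The difficulty is that an agent must both report its own signal and relay the average, and coding might let the same bits do both jobs. Cut-set bounds cannot decide this. If all agents broadcast at one rate, these bounds give the same threshold on every strongly connected graph. The same difficulty appears for sums over point-to-point links, where the bounds of Su and El Gamal [12] and of Zhou and Sun [13] leave gaps. Tree-based schedules for such links are optimized in [14].

This paper solves the problem for broadcast communication, in which all out-neighbors of an agent hear the same bits. It makes three contributions.

First, an information inequality (Lemma 3) assigns to every algorithm a distribution that describes where the sum is formed. It then charges separately for reporting and for relaying, however the algorithm mixes the two.

Second, this lower bound is matched on every fixed, strongly connected digraph, for arbitrary constant rates of the individual agents (Theorem 1). Tracking is shown to be impossible at the threshold itself.

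Third, for bounded rates that are i.i.d. in time, the exact mean-square condition is found in every state dimension (Theorem 2). It is attained without knowledge of future rates, and such knowledge would not relax it.

The converses hold for all algorithms. The constructions use a common clock, labeled agents, and knowledge of the graph and the signal bounds.

*Notation:* Logarithms are to base 2. The vector of ones is $\mathbf 1$. Inequalities and the floor function act entrywise on vectors, and $p(X)=\sum_{i\in X}p_i$. Entropy, differential entropy and mutual information are denoted by $H$, $h$ and $I$. All maps are measurable.

## 2 Preliminaries

### 2.1 Graph theory

Let $\mathcal G$ be a digraph on $V=\{1,\dots,N\}$, and let $\mathcal N_i$ be the set of in-neighbors of $i$. For $X\subseteq V$, put

$$\partial X=\Big(\bigcup_{i\in X}\mathcal N_i\Big)\setminus X,\qquad F(X)=V\setminus(X\cup\partial X).$$

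Thus $\partial X$ contains the outside agents that $X$ hears, and $F(X)$ contains those that it does not hear.

**Assumption 1.** $\mathcal G$ is strongly connected and $N\ge2$.

Let $\mathcal R$ be the set of vectors $v\ge\mathbf 1$ for which some probability vector $p$ on $V$ satisfies

$$\sum_{i\in\partial X}(v_i-1)\ \ge\ p(F(X))\qquad\text{for all nonempty }X\subseteq V. \tag{1}$$

For $b\ge0$, define

$$\mathcal C(b)=\sup\{L>0:\ b/L\in\mathcal R\},$$

with $\mathcal C(b)=0$ if there is no such $L$.

**Lemma 1.** Under Assumption 1, the following statements hold.

(a) $\mathcal R$ is a polyhedron, equal to the convex hull of its vertices plus the nonnegative orthant. Its facet inequalities can be written as $w^Tv\ge1$, with $w$ in a finite set $\mathcal W$ of nonnegative vectors, and
$$\mathcal C(b)=\min_{w\in\mathcal W}w^Tb .$$
In particular, $\mathcal C$ is continuous, nondecreasing, positively homogeneous and superadditive.

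(b) $\frac12\min_ib_i\le\mathcal C(b)\le\min_ib_i$.

(c) Truncating the entries of $b$ at any level of at least $2\min_ib_i$ does not change $\mathcal C(b)$.

**Proof.** The set $\mathcal R$ is a projection of a polyhedron, is closed upward, and lies in $\{v\ge\mathbf 1\}$. Hence every facet has a nonnegative normal and a positive right-hand side, which gives (a).

The right side of (1) is at most one, and $\partial X$ is empty only for $X=V$. Therefore $2\cdot\mathbf 1\in\mathcal R$, and truncation at the level 2 preserves membership in $\mathcal R$. This gives (b) and (c). ∎

### 2.2 Entropy and network coding

Two consequences of the Gaussian maximum-entropy bound [17] will be used. For each dimension $k$ there is a constant $\eta_k\ge0$ such that, for random vectors $Y,\hat Y$ in $\mathbb R^k$ and $\varepsilon>0$,

$$\mathbb E\|Y-\hat Y\|^2\le2\varepsilon^2\ \Longrightarrow\ h(Y-\hat Y)\le k\log\varepsilon+\eta_k\ \text{ and }\ H(\lfloor Y/\varepsilon\rfloor\mid\hat Y)\le\eta_k. \tag{2}$$

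The second bound holds because $\lfloor Y/\varepsilon\rfloor-\lfloor\hat Y/\varepsilon\rfloor$ is an integer vector with bounded second moment.

Next, let $M$ take finitely many values, and let $\zeta\in\mathbb R^k$ be independent of $(Y,M)$. The entropy power inequality [17] and Jensen's inequality give

$$2^{2h(Y+\zeta\mid M)/k}\ \ge\ 2^{2h(Y\mid M)/k}+2^{2h(\zeta)/k}. \tag{3}$$

**Lemma 2** ([18], [19]). Consider a finite acyclic network with integer arc capacities, one source holding $L$ symbols of a finite field $\mathbb F_q$, and $N<q$ sinks. Suppose that every cut separating the source from a sink has capacity at least $L$. Then a linear code delivers all $L$ symbols to every sink.

## 3 Distributed average tracking with constant data rates

As in [1], agent $i$ measures a reference signal $r_i(t)\in\mathbb R^n$ with

$$\dot r_i=Ar_i+Bf_i,\qquad\|r_i(0)\|\le r_0,\qquad\|f_i(t)\|\le f_0. \tag{4}$$

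The inputs $f_i$ are continuous and unknown, and the bounds $r_0,f_0>0$ are known. Such signals are called admissible. Their average is $\bar r=\frac1N\sum_ir_i$.

**Assumption 2.** $(A,B)$ is stabilizable, and $A$ is not Hurwitz.

If $A$ is Hurwitz, the zero estimate already has bounded error.

Use coordinates in which $A=\mathrm{diag}(A_1,\dots,A_m,A_{\rm s})$. Here $A_{\rm s}$ is Hurwitz or absent, and $A_g$ has size $n_g$. All eigenvalues of $A_g$ have real part $\lambda_g\ln2$, where $\lambda_1>\dots>\lambda_m\ge0$. This change of coordinates affects only constants. Put

$$k_g=n_1+\dots+n_g,\qquad\chi_g=n_1\lambda_1+\dots+n_g\lambda_g,\qquad\chi(A)=\chi_m .$$

Time is divided into slots $[t-1,t)$, $t=1,2,\dots$. In slot $t$, agent $i$ broadcasts a word of $b_i(t)$ bits, which all its out-neighbors receive at time $t$. The word is any function of the agent's own signal and of the words it has received, up to time $t-1$. Silence, if used, counts as one of the possible words. The estimate $x_i(t)$ is any function of the information that agent $i$ has at the real time $t$.

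Write $b(s,t]=\sum_{u=s+1}^tb(u)$. In this section the rates $R_i\ge0$ are constant, meaning that

$$b_i(t)=\lfloor R_it\rfloor-\lfloor R_i(t-1)\rfloor .$$

An algorithm has *bounded error* if $\|x_i(t)-\bar r(t)\|\le E$ for some constant $E$, all $i$ and $t$, and all admissible signals.

### 3.1 Lower bounds for arbitrary algorithms

An *exchange* consists of independent random inputs $U_1,\dots,U_N$ and a finite sequence of words $M=(M_1,M_2,\dots)$ with prescribed speakers and lengths. Each word is a function of its speaker's input and of earlier words of the speaker's in-neighbors. Let $b_i$ be the total number of bits sent by agent $i$. Write $U_X$ and $M_X$ for the inputs and the words of the agents in $X$.

The event that $M_1,\dots,M_l$ take given values is an intersection of separate conditions on the individual inputs. Consequently,

$$U_1,\dots,U_N\ \text{are conditionally independent given }M_1,\dots,M_l. \tag{5}$$

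The next lemma is the main step of the paper.

**Lemma 3.** Consider an exchange under Assumption 1. Let $Z$ be a discrete random variable with $H(Z\mid U_j,M_{\mathcal N_j})\le\eta$ for every $j$. Suppose that real numbers $L\le L'$ satisfy

$$L\le I(Z;M),\qquad L'\le\min_iI(U_i;M)-\eta .$$

Then $\mathcal C(b)\ge(L+L')/2$.

**Proof.** Let $i_l$ be the speaker of $M_l$, and define

$$a_i=\sum_{l:\,i_l=i}H(M_l\mid M_{<l}),\qquad\pi_i=\sum_{l:\,i_l=i}I(M_l;Z\mid M_{<l}).$$

By (5) and the chain rule, $a_i=I(U_i;M)\le b_i$. Also $\pi_i\ge0$ and $\pi(V)=I(Z;M)$.

Fix a nonempty set $X\ne V$ and write $F=F(X)$. Given $M_{<l}$, the word $M_l$ is determined by $U_X$ if $i_l\in X$, and is independent of $U_X$ otherwise. Hence

$$H(M\mid U_X)=a(\partial X)+a(F). \tag{6}$$

By induction on time, the pair $(U_X,M_{\partial X})$ determines $M_X$. It therefore determines $(U_j,M_{\mathcal N_j})$ for each $j\in X$, so that $H(Z\mid U_X,M_{\partial X})\le\eta$. It follows that

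$$\begin{aligned}
H(M\mid U_X)&\le H(M_{\partial X})+H(Z\mid U_X,M_{\partial X})+H(M\mid U_X,M_{\partial X},Z)\\
&\le b(\partial X)+\eta+\sum_{l:\,i_l\in F}H(M_l\mid M_{<l},Z)\\
&=b(\partial X)+\eta+a(F)-\pi(F).
\end{aligned}$$

Comparison with (6) gives

$$\sum_{i\in\partial X}(b_i-a_i)\ \ge\ \pi(F(X))-\eta. \tag{7}$$

If $L\le0$, the claim follows from $b_i\ge L'$ and Lemma 1(b). Otherwise, put $b'=b-(L'-L)\mathbf 1$ and $p=\pi/\pi(V)$. Then $b_i'-L\ge b_i-a_i+\eta\ge0$. Since $\partial X$ is nonempty, (7) yields

$$\sum_{i\in\partial X}(b_i'-L)\ge\pi(F(X))\ge L\,p(F(X)).$$

Condition (1) is trivial for $X=V$, so $b'/L\in\mathcal R$. By Lemma 1,

$$\mathcal C(b)\ge\mathcal C(b')+(L'-L)\,\mathcal C(\mathbf 1)\ge L+\tfrac12(L'-L).\qquad∎$$

**Remark 1.** Property (5) is the usual rectangle property of communication protocols, and splitting the entropy of a conversation among its speakers is familiar from [16]. The new step is (7). The quantity $\pi_i$ measures how much of $Z$ is first revealed by agent $i$, and $b_i-a_i$ measures the redundancy of its broadcasts. Whatever is first revealed out of hearing of $X$ must be paid for by redundancy on $\partial X$.

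The following lemma transfers this bound to real-valued estimation.

**Lemma 4.** Consider an exchange under Assumption 1. Let $\rho_i\in\mathbb R^k$ be a bounded function of $U_i$ with $h(\rho_i)\ge\alpha>-\infty$. Suppose that every agent $j$ computes from $(U_j,M_{\mathcal N_j})$ an estimate of $S=\sum_i\rho_i$ with mean-square error at most $\varepsilon^2$, where $\varepsilon>0$. Then

$$h(\rho_i\mid M)\le k\log\varepsilon+\eta_k. \tag{8}$$

Moreover, let $\kappa\ge0$ satisfy $I(U_i;M)\ge\alpha+\kappa-h(\rho_i\mid M)$ for all $i$; the value $\kappa=0$ always does. Then

$$\mathcal C(b)\ge\alpha+\kappa/2-k\log\varepsilon-2\eta_k. \tag{9}$$

**Proof.** Put $e_i=\mathbb E\|\rho_i-\mathbb E[\rho_i\mid M]\|^2$. By (5), any function of $(U_j,M)$ estimates $S$ with mean-square error at least $\sum_{i\ne j}e_i$. Using two different values of $j$ gives

$$\mathbb E\|S-\mathbb E[S\mid M]\|^2=\sum_ie_i\le2\varepsilon^2 .$$

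Thus (8) follows from (2).

Let $Z=\lfloor S/\varepsilon\rfloor$. By (2), both $H(Z\mid M)$ and $H(Z\mid U_j,M_{\mathcal N_j})$ are at most $\eta_k$. Also $H(Z)\ge h(S)-k\log\varepsilon\ge\alpha-k\log\varepsilon$. Lemma 3 now applies with

$$\eta=\eta_k,\qquad L=\alpha-k\log\varepsilon-2\eta_k,\qquad L'=L+\kappa,$$

and gives (9). Finally, $\kappa=0$ is allowed because $I(U_i;M)\ge I(\rho_i;M)$. ∎

To apply Lemma 4, fix $g$ and write $k=k_g$. Let $\rho_i(t)$ consist of the first $k$ coordinates of $r_i(t)$, so that $\dot\rho_i=\bar A\rho_i+\bar Bf_i$. By Assumption 2, the pair $(\bar A,\bar B)$ is controllable. Hence

$$W=\int_0^1s(1-s)\,e^{\bar A(1-s)}\bar B\bar B^Te^{\bar A^T(1-s)}ds$$

is invertible. Define random *test signals* by $r_i(0)=0$ and

$$f_i(u-1+s)=s(1-s)\bar B^Te^{\bar A^T(1-s)}W^{-1}\zeta_i(u),\qquad0\le s\le1,\quad u=1,2,\dots$$

Here the $\zeta_i(u)$ are independent copies of a vector $\zeta$ that is uniform on a ball, small enough for the signals to be admissible. Then

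$$\rho_i(u)=e^{\bar A}\rho_i(u-1)+\zeta_i(u),\qquad\log\det e^{\bar A}=\chi_g. \tag{10}$$

**Lemma 5.** Under Assumptions 1 and 2, there are constants $c_0$ and $c_1>0$ with the following property. Fix any sequence $b(1),b(2),\dots$ and any algorithm. Let the numbers $\varepsilon_t>0$ satisfy

$$\varepsilon_t^2\ge N^2\sum_j\mathbb E\|x_j(t)-\bar r(t)\|^2$$

for the test signals. Then, for all integers $0\le s<t$,

$$\mathcal C(b(s,t])\ge\chi_g(t-s)-k_g\log\varepsilon_t-c_0, \tag{11}$$

$$\mathcal C(b(0,t])\ge\chi_gt-k_g\log\varepsilon_t-c_0+\frac{k_g}4\sum_{u=1}^{t-1}\log\big(1+c_1\varepsilon_u^{-2}\big). \tag{12}$$

**Proof.** Fix values of all $\zeta_i(u)$ with $u\le s$ for which the assumed error bound at time $t$ holds conditionally. Such values exist by averaging. The words in slots $s+1,\dots,t$ then form an exchange with inputs $U_i=(\zeta_i(u))_{s<u\le t}$. By (10),

$$h(\rho_i(t))\ge h(\zeta)+\chi_g(t-s-1).$$

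Lemma 4 with $\kappa=0$ gives (11), with $c_0=\chi_g-h(\zeta)+2\eta_k$.

For (12), take $s=0$ and use the entropy power recursion of [5]. Let $M^u$ collect the words of the first $u$ slots, and put $d_u=h(\rho_i(u)\mid M^u)$. By (8), $d_u\le k\log\varepsilon_u+\eta_k$. Since $\zeta_i(u+1)$ is independent of $(\rho_i(u),M^u)$, inequality (3) gives

$$h(\rho_i(u+1)\mid M^u)\ge d_u+\chi_g+\frac k2\log\big(1+c_1\varepsilon_u^{-2}\big),\qquad c_1=2^{2(h(\zeta)-\chi_g-\eta_k)/k}.$$

In addition,

$$d_{u+1}\ge h(\rho_i(u+1)\mid M^u)-I(U_i;M^{u+1}\mid M^u),\qquad d_1\ge h(\zeta)-I(U_i;M^1).$$

Summing over $u=1,\dots,t-1$ yields $I(U_i;M^t)\ge\alpha+\kappa-d_t$, where

$$\alpha=h(\zeta)+\chi_g(t-1),\qquad\kappa=\frac k2\sum_{u=1}^{t-1}\log\big(1+c_1\varepsilon_u^{-2}\big).$$

Now (12) follows from (9). ∎

### 3.2 An algorithm that attains the bound

A *routine* is a finite sequence of steps. In each step, one prescribed agent broadcasts one symbol of $\mathbb F_q$, computed from its own data and the symbols it has heard. The *load* $\ell_i$ is the number of steps taken by agent $i$.

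**Lemma 6.** Under Assumption 1, let $v\in\mathcal R$ and $\epsilon>0$. There is an integer $d\ge1$ such that the following holds for every sufficiently large multiple $L$ of $d$ and every prime $q>N$. If each agent holds a vector in $\mathbb F_q^L$, then some routine gives the sum of these vectors to all agents, with loads

$$L\le\ell_i\le(1+\epsilon)Lv_i .$$

The order of the speakers does not depend on $q$.

**Proof.** After increasing $v$ slightly and decreasing $\epsilon$, we may take $v$ rational. Then (1) has a rational solution $p$. Put $y=v-\mathbf 1+p\ge0$, so that (1) reads

$$y(\partial X)\ge p(V\setminus X). \tag{13}$$

Let $d$ be a common denominator of $p$ and $y$, and let $L=dJ$.

In the first phase, $Lp_i$ of the coordinates are assigned to agent $i$. Each coordinate is added up along a spanning tree directed toward the agent it is assigned to. Agent $i$ broadcasts $L(1-p_i)$ symbols in this phase, and ends with $Lp_i$ coordinates of the sum.

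The second phase has $J+N$ rounds, and agent $i$ broadcasts $dy_i$ symbols in each. Represent it by an acyclic network with state nodes $(i,s)$, broadcast nodes $[i,s]$, and the following arcs:

- from a source to $(i,0)$, with capacity $Lp_i$;
- from $(i,s-1)$ to $(i,s)$, with capacity $L$;
- from $(i,s-1)$ to $[i,s]$, with capacity $dy_i$;
- from $[i,s]$ to $(j,s)$ whenever $i\in\mathcal N_j$, with capacity $L$.

The sinks are the nodes $(j,J+N)$.

Consider a cut separating the source from a sink. If it contains an arc of the second or fourth kind, its capacity is at least $L$. Otherwise, let $X_s$ be the set of agents $i$ with $(i,s)$ on the sink side. These sets are nonempty and satisfy $X_0\supseteq X_1\supseteq\cdots$. Hence $X_{s-1}=X_s$ in at least $J$ rounds. By (13), each such round contributes at least

$$d\,y(\partial X_s)\ge d\,p(V\setminus X_0).$$

The source arcs contribute $Lp(X_0)$. The capacity is therefore again at least $L$.

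Lemma 2 supplies a linear code. The source arcs carry exactly $L$ symbols, so these symbols are an invertible image of the message. They may thus be taken to be the coordinates of the sum. The code can be run on $\mathcal G$, because every listener hears the whole input of $[i,s]$. The total load is $Lv_i+Ndy_i$, which is as claimed for large $J$. ∎

**Remark 2.** Summing toward several roots is standard; see [13]. The second phase is a coded cooperative data exchange, and its analysis by time expansion follows Courtade and Wesel [15]. Lemma 3 shows that running the two phases separately loses nothing in rate.

By the max-flow min-cut theorem, (13) says that the supplies $p$ can flow to any one agent while each agent $i$ forwards at most $y_i$. Thus $\mathcal C(b)$ is the value of a linear program of polynomial size.

Tracking is reduced to such sums by a standard predictive quantizer [6]. Fix $\epsilon>0$, a large integer $K$, and a prime $q>N$ between $2^{K-1}$ and $2^K$. Let $r_i^g$ be the block of $r_i$ that belongs to $A_g$. It is sampled with period $\tau_g=K/(\lambda_g+\epsilon)$. Starting from $\hat r_i^g[0]=0$, agent $i$ computes

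$$\begin{aligned}
\xi_i^g[l]&=\big\lfloor r_i^g(l\tau_g)-e^{A_g\tau_g}\hat r_i^g[l-1]\big\rfloor,\\
\hat r_i^g[l]&=e^{A_g\tau_g}\hat r_i^g[l-1]+\xi_i^g[l].
\end{aligned} \tag{14}$$

The errors $r_i^g(l\tau_g)-\hat r_i^g[l]$ are bounded independently of $K$. By variation of constants, there is a constant $c$, independent of $K$, such that

$$\big\|r_i^g(t)-e^{A_g(t-l\tau_g)}\hat r_i^g[l]\big\|\le c\,2^{(\lambda_g+\epsilon/2)(t-l\tau_g)},\qquad t\ge l\tau_g. \tag{15}$$

In particular, $\|\xi_i^g[l]\|=o(2^K)$ uniformly in $l$ and in the signals. Take $K$ so large that $N\|\xi_i^g[l]\|<q/2$. Then $\sum_i\xi_i^g[l]$ is determined by its residue modulo $q$.

Each sample of block $g$ thus creates $n_g$ *requests*, each for one sum in $\mathbb F_q$. Let $l$ be the largest index up to which agent $j$ knows all these sums. Since the second line of (14) is linear, the agent can compute

$$x_j^g(t)=\frac1N\,e^{A_g(t-l\tau_g)}\sum_i\hat r_i^g[l]. \tag{16}$$

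By (15),

$$\|x_j^g(t)-\bar r^g(t)\|\le c\,2^{K(t/\tau_g-l)}. \tag{17}$$

The Hurwitz block is estimated by zero, with bounded error.

**Algorithm 1.** Suppose that $\mathcal C(R)>\chi(A)$.

1. Choose $\epsilon>0$ such that $\chi'=\chi(A)+\epsilon k_m$ satisfies $(1+\epsilon)\chi'<\mathcal C(R)$.
2. Take the routine of Lemma 6 for $v=R/\mathcal C(R)$, with $L$ so large that
$$(1+\epsilon)L\chi'/\mathcal C(R)+\chi'+k_m\le L .$$
3. Choose $K$ and $q$ as above and run (14). Divide time into periods of $\tau=\lceil(1+\epsilon)LK/\mathcal C(R)\rceil$ slots.
4. Assign the requests created in period $\nu$ to one instance of the routine, padded with zeros. Execute step $s$ of this instance in period $\nu+s$, and output (16).

**Theorem 1.** Under Assumptions 1 and 2, an algorithm with bounded error exists at the constant rates $R$ if and only if

$$\mathcal C(R)>\chi(A). \tag{18}$$

When (18) holds, Algorithm 1 has bounded error.

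**Proof.** Suppose that (18) holds. One period creates at most $\tau\chi'/K+k_m$ requests, and this is at most $L$ by step 2. In each period, each step of the routine is executed for at most one instance. Agent $i$ therefore needs at most $K\ell_i$ bits. This integer is at most $R_i\tau$, and a period provides at least $\lfloor R_i\tau\rfloor$ bits.

Hence the algorithm is feasible, and every request is answered within a fixed number of periods. By (17), the error is bounded.

Conversely, suppose that an algorithm has error at most $E>0$. Apply (12) with $g=m$ and $\varepsilon_t^2=N^3E^2$, divide by $t$, and let $t\to\infty$. This gives

$$\mathcal C(R)\ \ge\ \chi(A)+\frac{k_m}4\log\Big(1+\frac{c_1}{N^3E^2}\Big)\ >\ \chi(A).\qquad∎$$

**Remark 3.** The last inequality shows that the error of every algorithm must diverge as the rates approach the threshold. By Lemma 1(b), the critical common rate lies between $\chi(A)$ and $2\chi(A)$, whatever the size of the network.

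The same arguments give the best convergence speed for signals without inputs. For a Hurwitz matrix, set $\chi=0$.

**Corollary 1.** Under Assumption 1, let $f_i\equiv0$ for all $i$, and let $A$ be arbitrary. For $\mu\ge0$, put $A_\mu=A+\mu(\ln2)I_n$. An error of order $2^{-\mu t}$, uniform over $\|r_i(0)\|\le r_0$, is achievable if $\mathcal C(R)>\chi(A_\mu)$. It is not achievable if $\mathcal C(R)<\chi(A_\mu)$. In particular, for average consensus on constant vectors in $\mathbb R^n$, the supremum of the achievable exponents $\mu$ is $\mathcal C(R)/n$.

**Proof.** The goal is equivalent to bounded error for the signals $2^{\mu t}r_i(t)$, whose system matrix is $A_\mu$. The claim is trivial if $A_\mu$ is Hurwitz. Otherwise, sufficiency follows from Algorithm 1, whose analysis did not use stabilizability.

For necessity, let the inputs $U_i=r_i(0)$ be independent and uniform on the initial ball. Let $\rho_i$ be the non-Hurwitz part of the scaled signal at time $t$. Then $h(\rho_i)=\chi(A_\mu)t+O(1)$. Apply (9) with $\kappa=0$ and a fixed $\varepsilon$, and let $t\to\infty$. ∎

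## 4 Distributed average tracking with random data rates

Algorithm 1 relies on a fixed timetable. Under random medium access or transmitter outages, the best roots and relays change from one interval to the next. This section adapts them online.

**Assumption 3.** The vectors $b(1),b(2),\dots$ are i.i.d. with values in $\{0,\dots,\bar b\}^N$, and are independent of the signals.

The entries of one vector $b(t)$ may be dependent. Agent $i$ learns $b_i(t)$ at the start of slot $t$, and sees the lengths of the words it receives. An algorithm has *bounded mean-square error* if $\mathbb E\|x_i(t)-\bar r(t)\|^2$ is bounded uniformly in $i$, $t$ and the admissible signals.

For an integer $T\ge1$, define

$$\Gamma(t)=\sum_{j=1}^{\lfloor t/T\rfloor}\mathcal C\big(b((j-1)T,jT]\big).$$

This benchmark chooses the best roots and relays in hindsight for every window of $T$ slots. The next lemma shows that a causal scheme can nearly match it.

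The scheme works in consecutive *runs*. Agent 1 opens a run by announcing how many further samples of each block it contains. These samples must already exist, and must comprise at most $\Lambda$ requests. The first run opens at time zero, and each later run opens when the previous one ends.

**Lemma 7.** Under Assumption 1, fix $T$ and $0<\epsilon\le1/4$. For every sufficiently large $\Lambda$, and then every sufficiently large $K$, there is a causal scheme with the following properties for all sequences $b(t)\in\{0,\dots,\bar b\}^N$.

(a) When a run ends, all agents know the sums requested in it.

(b) During any one run, $\Gamma$ increases by at most $(1+3\epsilon)K\Lambda$.

(c) The timing of the runs does not depend on the signals.

**Proof.** For each vertex $v^\theta$ of $\mathcal R$, $\theta\in\Theta$, take a routine from Lemma 6, called the routine of type $\theta$. Choose them with a common $L$, so that their loads satisfy $L\mathbf 1\le\ell^\theta\le(1+\epsilon)Lv^\theta$. Let $s_*$ bound their numbers of steps. Fix a large integer $\Delta$ with $\sum_\theta\ell^\theta\le\Delta\mathbf 1$, and put $D=4\Delta$. Below, $O(1)$ denotes quantities bounded independently of $\Delta$, $\Lambda$ and $K$.

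*Step 1: frames.* Each agent divides its outgoing bit stream into frames of $K'$ bits. A frame contains one $K$-bit symbol and a header. Its content is fixed at the start of the slot in which it begins.

The header names the symbol, gives the run number modulo 3, and repeats all announcements of the current run known to the sender. An agent that hears of the next run joins it. Every agent must send frames in every run, so the run numbers of a frame and its receiver differ by at most one. The number and size of the announcements in a run will be bounded independently of $K$. Hence $K'-K$ does not depend on $K$. Take $K>T\bar b$.

Define the *duration* of $(s,t]$ as $\delta=(\Gamma(t)-\Gamma(s))/K'$. A single slot has duration at most one. By superadditivity, $\mathcal C(b(s,t])\ge K'(\delta-1)$. If agent $i$ sends $\phi_i$ whole frames within $(s,t]$, then $b_i(s,t]\le K'(\phi_i+2)$. Therefore

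$$\delta\le1+\mathcal C(\phi+2\cdot\mathbf 1)\le3+\min_i\phi_i. \tag{19}$$

So every agent sends a fresh frame within duration 5, and an announcement reaches all agents within duration $5N$.

*Step 2: epochs.* A run is divided into epochs. Each agent keeps a first-in first-out list of routine steps, and adds new steps to it on entering an epoch. It then sends *work frames*. Each work frame carries the next step on the list, or a dummy symbol if the list is empty.

After completing $\Delta$ work frames, the agent announces that it is ready, and continues to work. Once it knows that all agents are ready, it completes its current frame and stops working. It then announces

$$z_i=\min\{2\Delta,\ \text{number of its work frames in this epoch}\}.$$

It sends only headers and dummy symbols until it knows the whole vector $z$, and then enters the next epoch. Note that $\Delta\mathbf 1\le z\le2\Delta\mathbf 1$.

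Measure an epoch from the time at which all agents have entered it. From then until the last agent completes its $\Delta$-th work frame, every agent is working. On this interval, $\min_i\phi_i\le\Delta$ and $z_i\ge\min\{\phi_i,2\Delta\}$. Lemma 1 gives

$$\mathcal C(\phi+2\cdot\mathbf 1)\le\mathcal C(z+4\cdot\mathbf 1)\le(1+4/\Delta)\,\mathcal C(z)\le\mathcal C(z)+8 .$$

The rest of the epoch has duration at most $10N+5$. By (19), the whole epoch has duration at most

$$\mathcal C(z)+O(1). \tag{20}$$

*Step 3: orders.* The work of each epoch is fitted to the vector $z$ of the preceding epoch. The first epoch of a run has no work. By a common rule, the agents choose convex weights $\omega_\theta$ with $z\ge\mathcal C(z)\sum_\theta\omega_\theta v^\theta$. They then place

$$o_\theta=\left\lfloor\frac{\omega_\theta\,\mathcal C(z)}{(1+\epsilon)L}\right\rfloor$$

*orders* of type $\theta$.

The $j$-th order of type $\theta$ in a run starts instance $j$ of that routine. It consists of step $s$ of instance $j-(s-1)D$, for every $s$ for which this index is positive. Thus an order has load at most $\ell^\theta$, and the total new load is at most $z$.

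The first $\lceil\Lambda/L\rceil$ instances started in the run carry its requests. All unused inputs are zero. Once these instances have been started, the run continues for $s_*D$ closing epochs, with one order of each type in each. Their loads are also at most $z$. The run ends when agent 1 knows the vector $z$ of the last epoch.

*Step 4: correctness.* Let $\beta$ be the length of agent $i$'s list just after it enters an epoch. At the next entry, the length is at most

$$\max\{\beta-z_i,0\}+z_i=\max\{\beta,z_i\}.$$

It therefore never exceeds $2\Delta$. Every epoch has at least $\Delta$ work frames, so a step ordered in epoch $e$ is delivered by the end of epoch $e+1$.

An epoch contains at most $2\Delta$ orders, and consecutive steps of an instance are $D=4\Delta$ orders apart. They are thus ordered at least two epochs apart. Hence every step is delivered before the next step of its instance enters a list. The closing epochs complete all instances that carry requests, which proves (a). No scheduling decision uses the values of the symbols, which proves (c).

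*Step 5: duration of a run.* Put $o=\sum_\theta o_\theta$. Then

$$\Delta/2\le\mathcal C(z)\le(1+\epsilon)L(o+|\Theta|).$$

For large $\Delta$, this gives $Lo\ge\Delta/3$. So the number of epochs in a run is bounded independently of $K$, as Step 1 requires. Also for large $\Delta$, the bound (20) is at most $(1+2\epsilon)Lo$.

The values of $Lo$ before the closing epochs sum to at most $\Lambda+2\Delta$. Each is charged with the duration of the preceding epoch. The remaining $s_*D+1$ epochs have duration at most $2\Delta+O(1)$ each, and the opening announcement takes at most $5N$. Consequently, $\Gamma$ increases during a run by at most

$$K'\big((1+2\epsilon)\Lambda+c_2\big),$$

where $c_2$ is independent of $\Lambda$ and $K$. Taking first $\Lambda$ and then $K$ large gives (b). ∎

It remains to divide the runs among the blocks of $A$. The rule below is a variant of largest weighted delay first scheduling [20]. Define

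$$\gamma=\max_{1\le g\le m}\ \max_{w\in\mathcal W}\ \mathbb E\Big[2^{\,2(\chi_g-w^Tb(1))/k_g}\Big]. \tag{21}$$

**Algorithm 2.** Suppose that $\gamma<1$.

1. Choose $T$ and $0<\epsilon\le1/4$ such that
$$\tilde\gamma=\gamma\,|\mathcal W|^{1/T}\,2^{2\epsilon(1+4\bar b)}<1 .$$
2. Choose $\Lambda\ge n/\epsilon$, and then $K$, large enough for Lemma 7 and for the quantizer (14).
3. Choose a multiple $\tau$ of $T$ with $m\,2^{2K(1+\Lambda)}\tilde\gamma^{\tau}\le1/2$. Put $Q_*=1+\tau/\tau_1$.
4. During $[\nu\tau,(\nu+1)\tau)$, define the *lag* of block $g$ as $(\nu+1)\tau/\tau_g$ minus the number of its samples selected so far. When opening a run, agent 1 repeatedly selects the next sample of a block with the largest lag. It stops when all lags are below $Q_*$, or when fewer than $n$ of the $\Lambda$ places remain.
5. Execute the runs as in Lemma 7, and output (16).

A block whose lag is at least $Q_*$ has its next sample at a time no later than $\nu\tau$. Thus step 4 selects only samples that already exist.

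**Theorem 2.** Under Assumptions 1–3, an algorithm with bounded mean-square error exists if and only if $\gamma<1$. More precisely:

1. If $\gamma<1$, Algorithm 2 has bounded mean-square error.
2. If $\gamma\ge1$, no algorithm has bounded mean-square error, even if every agent knows the whole sequence $b(1),b(2),\dots$ in advance.

**Proof.** *Statement 1.* Let $Q_\nu$ be the maximum over $g$ of $\nu\tau/\tau_g$ minus the number of samples of block $g$ selected before time $\nu\tau$. Then $Q_0=0$, and $Q_\nu$ is a function of $b(1),\dots,b(\nu\tau)$ alone.

At most one run is unfinished at any time. By (17), the errors on $[\nu\tau,(\nu+1)\tau)$ are therefore at most a constant times $2^{KQ_\nu}$, for all admissible signals. It suffices to bound $\mathbb E\,2^{2KQ_\nu}$.

Put $G=\Gamma((\nu+1)\tau)-\Gamma(\nu\tau)$, so that $G\le\bar b\tau$. Within the interval the lags only decrease, and their final maximum is $Q_{\nu+1}$.

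Suppose that $Q_{\nu+1}\ge Q_*$. Then every run opened in the interval contains at least $\Lambda-n\ge(1-\epsilon)\Lambda$ requests. By Lemma 7(b), there are at least $G/((1+3\epsilon)K\Lambda)-1$ such runs. Hence the number $\sigma$ of requests selected in the interval satisfies

$$K\sigma\ \ge\ (1-4\epsilon)G-K\Lambda\ \ge\ G-4\epsilon\bar b\tau-K\Lambda. \tag{22}$$

Block $g$ starts the interval with lag at most $Q_\nu+\tau/\tau_g$. If it is selected at all, its final lag is at least $Q_{\nu+1}-1$, because it had the largest lag when last selected. Therefore

$$\sigma\le\sum_{g=1}^mn_g\max\{Q_\nu+\tau/\tau_g-Q_{\nu+1}+1,\ 0\}.$$

The first entry of the maximum decreases with $g$, and it is positive for $g=1$. So the positive terms are those with indices $1,\dots,g$, for some $g\ge1$. Using $K\sum_{j\le g}n_j/\tau_j=\chi_g+\epsilon k_g$ and (22), we obtain

$$K(Q_{\nu+1}-Q_\nu)\le K(1+\Lambda)+\epsilon(1+4\bar b)\tau+\max_g\frac{\chi_g\tau-G}{k_g}. \tag{23}$$

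The variable $G$ is independent of $Q_\nu$, and is a sum of $\tau/T$ independent copies of $\mathcal C(b(0,T])$. By Lemma 1(a),

$$\mathbb E\,2^{2(\chi_gT-\mathcal C(b(0,T]))/k_g}\le\sum_{w\in\mathcal W}\mathbb E\,2^{2(\chi_gT-w^Tb(0,T])/k_g}\le|\mathcal W|\gamma^T .$$

Combining this with (23), and allowing for the case $Q_{\nu+1}<Q_*$, gives

$$\mathbb E\,2^{2KQ_{\nu+1}}\le2^{2KQ_*}+m\,2^{2K(1+\Lambda)}\tilde\gamma^\tau\,\mathbb E\,2^{2KQ_\nu}\le2^{2KQ_*}+\tfrac12\,\mathbb E\,2^{2KQ_\nu}.$$

These moments are therefore bounded.

*Statement 2.* Suppose that some algorithm has bounded mean-square error. Fix $g$ and $w\in\mathcal W$, and put

$$Y_u=2^{2(\chi_g-w^Tb(u))/k_g}.$$

We show that $\mathbb EY_1<1$.

Use the test signals, drawn independently of the sequence $b$, and set

$$\varepsilon_t^2=1+N^2\sum_j\mathbb E\big[\|x_j(t)-\bar r(t)\|^2\ \big|\ b(1),b(2),\dots\big].$$

Then $\sup_t\mathbb E\varepsilon_t^2<\infty$. Lemma 5 applies to almost every realization of the sequence, whether or not the agents know it in advance. Since $\mathcal C(b(s,t])\le w^Tb(s,t]$, inequality (11) gives

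$$\varepsilon_t^2\ge2^{-2c_0/k_g}\max_{0\le s<t}Y_{s+1}\cdots Y_t .$$

The $Y_u$ are i.i.d. Reversing their order and using monotone convergence yields

$$\mathbb E\sup_{j\ge1}Y_1\cdots Y_j<\infty. \tag{24}$$

This excludes $\mathbb EY_1>1$.

Suppose next that $\mathbb EY_1=1$ and $Y_1$ is not constant. Then $\mathbb E\log Y_1<0$, so $Y_1\cdots Y_j\to0$ almost surely. By (24) and dominated convergence, the means of these products tend to zero. But they all equal one, a contradiction.

Finally, suppose that $Y_1=1$ almost surely. Then $w^Tb(0,t]=\chi_gt$, and (12) gives

$$\frac{k_g}4\sum_{u=1}^{t-1}\log\big(1+c_1\varepsilon_u^{-2}\big)\le k_g\log\varepsilon_t+c_0 .$$

The mean of the right side is bounded. The function $x\mapsto\log(1+c_1/x)$ is convex and decreasing, so Jensen's inequality shows that the mean of the left side grows linearly in $t$. This is again a contradiction.

Hence $\mathbb EY_1<1$ for all $g$ and $w$, that is, $\gamma<1$. ∎

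## 5 Examples

**Regular digraphs.** Suppose that all in-degrees and out-degrees equal $d$, and that deleting fewer than $d$ vertices leaves $\mathcal G$ strongly connected. Let $v=(1+z)\mathbf 1$. Summing (1) over all singletons $X$ gives

$$Ndz\ge N-d-1 .$$

Conversely, this inequality implies (1) with uniform $p$. Indeed, whenever $F(X)$ is nonempty, $|\partial X|\ge d$ and $|F(X)|\le N-d-1$.

By Theorem 1, a common rate $R$ permits bounded error exactly when

$$R>\Big(1+\frac1d\Big)\Big(1-\frac1N\Big)\chi(A).$$

**Paths.** Consider the undirected path $1,\dots,N$ with $N\ge4$. Adding (1) for $X=\{1\}$ and $X=\{N\}$ gives $z\ge1/2$. This value is attained with $p_2=p_{N-1}=1/2$. To see this, note that (1) is automatic if $|\partial X|\ge2$. If $|\partial X|=1$, then $X$ contains an end of the path, so $p(F(X))\le1/2$.

Some of the resulting thresholds are listed below.

| Graph | Critical common rate |
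|---|---|
| Complete graph | $\chi(A)$ |
| Hypercube of dimension $d$ | $(1+1/d)(1-2^{-d})\,\chi(A)$ |
| Undirected ring | $\frac32(1-1/N)\,\chi(A)$ |
| Undirected path, $N\ge4$ | $\frac32\,\chi(A)$ |
| Directed ring | $2(1-1/N)\,\chi(A)$ |

**Random outages.** For the directed ring with three agents, (1) gives

$$\mathcal R=\{v\ge\mathbf 1:\ v_1+v_2+v_3\ge4\}.$$

Let the signals be scalar, with $A=\lambda\ln2\ge0$ and $B=1$. In each slot, let each agent independently send four bits with probability $1-\delta$, and no bits otherwise. By Theorem 2, bounded mean-square error is possible exactly when

$$4^\lambda\Big(\delta+\frac{1-\delta}{256}\Big)<1\qquad\text{and}\qquad4^\lambda\Big(\delta+\frac{1-\delta}4\Big)^3<1 .$$

The first inequality is the single-channel condition of [7], and the second is imposed by the network. For $\delta=0.01$, they bound $\lambda$ by about $3.09$ and $2.94$, so the network condition is the binding one. For $\delta=0.1$, the bounds are about $1.64$ and $2.43$, so the outages of a single agent set the limit.

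## 6 Conclusions

For signals generated by a stabilizable, non-Hurwitz linear system, this paper has determined the broadcast rates that permit average tracking on any fixed, strongly connected digraph. The graph enters through the single polyhedron $\mathcal R$. It gives the exact condition for bounded error at constant rates, and for bounded mean-square error at bounded i.i.d. rates.

The algorithms are optimal in rate, but their delays and error bounds can be large and have not been optimized. The results do not cover anonymous agents, switching graphs, or losses that affect the listeners of one broadcast differently.
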